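# Learning Discrete Data by Blockwise Denoise–Renoise: End-to-End Guarantees for Every Source with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for bit-level diffusion models usually take an accurate score as given. We prove a guarantee that starts from samples. Its only hypothesis is that dyadic blocks of the data share at most $I$ nats of information with the remaining bits. Every such law on $\{0,1\}^d$ can be learned in time $\exp(O(I^2\epsilon^{-3}\log^5 d))$, in the sense that generated and true strings can be coupled to differ in an $\epsilon$ fraction of their bits on average. In particular, all hidden Markov models with polynomially many states are learnable to any fixed accuracy in quasi-polynomial time, with no rank, mixing or stationarity condition. The learner renoises and denoises its own training data, block by block and scale by scale. The quadratic dependence on $I$ is optimal for statistical query algorithms. For these algorithms, learning the true bit-level score is nearly exponentially hard already with four hidden states.

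## Introduction

Pham et al. (2025) introduced Discrete Markov Probabilistic Models (DMPMs), which generate binary strings by reversing independent bit flips. Their convergence theorem asks almost nothing of the data, but it requires an accurate score. It therefore leaves open on which data such a model can be trained efficiently.

A basic test case is data with limited memory, such as the output of a hidden Markov model (HMM). These models can encode noisy parities (Kearns et al., 1994). Efficient learners have consequently relied on nondegeneracy conditions or on conditional queries, or have aimed only at predicting the next symbol.

A parity, however, can be repaired by changing few bits, and a diffusion stopped at a fixed noise level already tolerates a small fraction of wrong bits. This suggests measuring the error by the fraction of bits that must be changed, which is Ornstein's $\bar d$-distance. This distance controls every Lipschitz statistic of the string, including long-range ones. Memorization does not make it small: any law on $e^{o(d)}$ strings is at distance $1/2-o(1)$ from the uniform law. We show that, in this metric, limited memory alone makes the data learnable.

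**Contributions.**

- **Learning from a memory bound.** We learn every law with memory $I$ in time $\exp(O(I^2\epsilon^{-3}\log^5d))$ (Theorem 2.2). This covers arbitrary HMMs, low-rank sequence models, and hidden-variable models on known graphs of bounded treewidth.
- **An end-to-end DMPM.** The learned model has a computable denoiser. It yields a DMPM guarantee with no hypothesis on the score (Corollary 2.4).
- **A sharp exponent.** Statistical query algorithms need $\exp(\Omega(\min\{I^2,d\}))$ resources, and a variant of our learner matches this up to logarithms in the exponent (Theorem 2.5).
- **Limits of the usual routes.** On this class the true score is hard to learn, and low-order marginals do not determine the data (Propositions 2.6 and 2.7).

**Notation.** Let $d=2^H$ with $H\ge1$; other lengths can be padded with zeros. A *block* of height $h$ is a dyadic interval of $2^h$ coordinates. The halves of a non-singleton block $B$ are $B'$ and $B''$. We set $\mathsf X_B=\{0,1\}^B$ and $\mathsf X=\{0,1\}^d$. The data law is $\mu^\star$, with marginal $\mu^\star_B$ on $B$. Markov kernels act on measures from the right and are composed from left to right. We write

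$$
\mathrm W(\mu,\nu)=\min_{X\sim\mu,\;Y\sim\nu}\mathbb E\,\#\{i:X^i\ne Y^i\},\qquad \overline{\mathrm W}=\mathrm W/d .
$$

On $\mathsf X$ we have $\overline{\mathrm W}\le\mathrm{TV}$. Mutual information is $\mathrm I(\cdot\,;\cdot)$. Running times count arithmetic operations and random draws, and $C$ is a universal constant.

## 1. Forward process and blockwise denoise–renoise

### 1.1 The bit-level forward process

Each bit flips at rate $\lambda$. Put $\alpha_t=e^{-2\lambda t}$, and let $\nu_t$ be the law at time $t$ of the process started from $\nu$. Let $\varphi^{(\ell)}$ flip bit $\ell$, and set $u_t^\ell(x)=\nu_t(\varphi^{(\ell)}(x))/\nu_t(x)$. Up to reversing time, the DMPM score is $1-u$. Proposition 1.1 of Pham et al. (2025) can be written as

$$
u^\ell_t(x)=\tanh(\lambda t)+\big(\coth(\lambda t)-\tanh(\lambda t)\big)\,\mathbb P(X_0^\ell\ne x^\ell\mid X_t=x).\tag{1}
$$

Let $\psi(a)=a\log a-a+1$. Their score assumption is that an estimate $\hat u$ satisfies, at each grid time,

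$$
\mathbb E_{\nu_t}\sum_{\ell=1}^d\hat u_t^\ell\,\psi(u_t^\ell/\hat u_t^\ell)\le\epsilon_{\rm sc}<1.\tag{2}
$$

Suppose $\nu$ has full support, the horizon is $T_f$ and the largest step is $\bar\tau$. Their Theorem 2.3 then gives, for the output law $\hat\nu$,

$$
\mathrm{KL}(\nu|\hat\nu)\le e^{-4\lambda T_f}d\log2+\lambda\bar\tau\,\mathbb E_\nu\sum_\ell\psi(u_0^\ell)+\lambda T_f\,\epsilon_{\rm sc}.\tag{3}
$$

### 1.2 Simple case: a single block

Pham et al. also propose a sampler that alternates denoising and renoising. We use a blockwise form of that operation during training.

Split a block $B$ into equal sub-blocks $B_1,\dots,B_r$, and let $\rho$ be a positive law on $\mathsf X_B$. For $i=1,\dots,r$ in turn, noise $B_i$ completely and then redraw it from $\rho$ conditionally on the other sub-blocks. We call the resulting kernel $K$ a *sweep*. It is a systematic-scan Gibbs sampler, so $\rho K=\rho$.

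**Lemma 1.1.** *For every law $\nu$ on $\mathsf X_B$ and every integer $p\ge1$,*

$$
\mathrm W(\nu,\nu K^p)\le|B|\sqrt{p\,\mathrm{KL}(\nu|\rho)/(2r)} .
$$

A sweep redraws every bit of a string. Yet it barely moves a law that is within much fewer than $r$ nats of $\rho$.

### 1.3 General state space

Fix $I\ge1$ and $\epsilon\in(0,1)$. Set

$$
\kappa=\frac{\epsilon}{5H},\qquad \Lambda=1+e^{(I+3)/\kappa},\qquad \Gamma=\frac\Lambda\kappa,\qquad M=\Gamma^{(H+1)r},
$$

where $r=2^j$ is the smallest power of two with $r\ge(I+2)/\kappa^2$. Then

$$
\log M\le C\,I^2H^4/\epsilon^3.\tag{4}
$$

**Model.** The model consists of one function $R_B:\mathsf X_B\to[\kappa,\Lambda]$ for each non-singleton block. For singletons, $\rho_B$ is uniform. For other blocks,

$$
\pi_B=\rho_{B'}\otimes\rho_{B''},\qquad Z_B=\mathbb E_{\pi_B}R_B,\qquad \rho_B=R_B\,\pi_B/Z_B .\tag{5}
$$

The output $\rho$ is the law attached to the whole string.

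**Sweeps.** If $|B|\ge r$, let $K_B$ be the sweep for $\rho_B$ over its $r$ sub-blocks. Otherwise let $K_B$ be the identity. Put $L_B(x,y)=K_B(x,y)/\rho_B(y)$.

Let $\mathcal D(B)$ be the set of blocks $D\subseteq B$ with $|D|>\max\{1,|B|/r\}$. It has fewer than $r$ elements. When $|B|\ge r$, write $x=(x_1,\dots,x_r)$ by sub-blocks and set

$$
\Phi_i(x)=\prod_{D:\;B_i\subsetneq D\subseteq B}\frac{R_D(x_D)}{\Lambda},\qquad \bar\Phi_i(x_{-i})=\mathbb E_{x_i\sim\rho_{B_i}}\Phi_i(x).
$$

**Lemma 1.2.** *For any choice of the functions $R_D$, we have $0\le L_B\le M$ and*

$$
L_B(x,y)=\prod_{D\in\mathcal D(B)}\frac{Z_D}{R_D(y_D)}\times
\begin{cases}
2^{|B|}\,\mathbf 1_{x=y}, & |B|<r,\\[4pt]
\displaystyle\prod_{i=1}^r\frac{\Phi_i(y_{\le i},x_{>i})}{\bar\Phi_i(y_{<i},x_{>i})}, & |B|\ge r .
\end{cases}\tag{6}
$$

The two lemmas work together. A sweep distorts the data law very little, but it retains at most $\log M$ nats about its input. The law of swept data can therefore be estimated from $M^{O(1)}$ examples.

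### 1.4 Approximating the density ratio

We build $R_B$ in order of increasing height, together with kernels $A_B$ and $T_B=A_BK_B$ that process the data. For singletons both kernels are the identity.

Suppose the halves of $B$ have been treated. The target at $B$ is the ratio

$$
G_B=\nu_B/\pi_B,\qquad\text{where }\ \nu_B=\mu^\star_B\,(T_{B'}\otimes T_{B''}).
$$

Let $\mathcal L_B(x,y)=L_{B'}(x_{B'},y_{B'})\,L_{B''}(x_{B''},y_{B''})$. By the definition of $L$,

$$
G_B(y)=\mathbb E\,\mathcal L_B(U,y),\qquad U\sim\mu^\star_B\,(A_{B'}\otimes A_{B''}).\tag{7}
$$

Set $\zeta=\kappa/(16rM^5)$ and $n=\lceil\zeta^{-2}\log(10\,r\,d\,4^d)\rceil$.

**Algorithm 1 (step at a non-singleton block $B$).**

1. Apply $A_{B'}\otimes A_{B''}$ to $n$ fresh training examples restricted to $B$. Call the results $U^1,\dots,U^n$.
2. In (6) for $B'$ and $B''$, replace each expectation $Z_D$ and $\bar\Phi_i$ by an average over $n$ stored independent draws from $\pi_D$ or $\rho_{B_i}$. This defines $\widehat{\mathcal L}_B$.
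3. Set $\widehat G_B(y)=\frac1n\sum_{m=1}^n\widehat{\mathcal L}_B(U^m,y)$ and $R_B=\min\{\widehat G_B+\kappa,\Lambda\}$.
4. Let $S_B$ be the *reset* kernel, which keeps $x$ if $R_B(x)<\Lambda$ and otherwise replaces it by a draw from $\rho_B$. Set $A_B=(T_{B'}\otimes T_{B''})\,S_B$.

The functions $R_B$ are evaluated recursively from the stored draws. They are never tabulated.

### 1.5 Generative process

To draw exactly from $\rho_B$, draw its two halves independently from $\rho_{B'}$ and $\rho_{B''}$. Accept with probability $R_B/\Lambda$, and otherwise repeat.

The same procedure samples the posterior of $X_0\sim\rho$ given a noisy string $X_t=x$. It suffices to replace the uniform law at each singleton $\{i\}$ by the law giving mass $(1+\alpha_t)/2$ to $x^i$. Averaging such draws in (1) estimates the score of $\rho$ at every noise level.

## 2. Convergence of the algorithm

For $X\sim\mu^\star$, let $\iota(B)=\mathrm I(X_B;X_{B^c})$. The *memory* of the data is the largest average of this quantity over one scale:

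$$
\mathcal I(\mu^\star)=\max_{0\le h\le H}\ \frac{2^h}{d}\sum_{|B|=2^h}\iota(B).
$$

**Assumption 2.1.** $\mathcal I(\mu^\star)\le I$.

**Theorem 2.2.** *Under Assumption 2.1, with probability at least $1-2^{-d}$ over training, Algorithm 1 returns a model with*

$$
\overline{\mathrm W}(\mu^\star,\rho)\le\epsilon .
$$

*It uses at most $\exp(CI^2H^4/\epsilon^3)$ examples. Training, and each exact draw from $\rho$ or from one of its posteriors, take expected time at most $\exp(CI^2H^5/\epsilon^3)$.*

The proof is in Appendix B. Assumption 2.1 is nonparametric, and the next result lists some classes that satisfy it. Our HMMs may have position-dependent transitions and emissions.

**Proposition 2.3.**

1. *If $\mathrm I(X^{\le i};X^{>i})\le I_0$ for all $i$, then $\mathcal I\le2I_0$.*
2. *If each matrix $\mu^\star(x^{\le i},x^{>i})$ has rank at most $k$, then $\mathcal I\le2\log k$. This includes every HMM with $k$ states.*
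3. *Let $X$ be the observed part of a Markov random field with $N$ vertices, at most $k$ states per vertex, and a given tree decomposition of width $w$. One can order the bits so that $\mathcal I\le2(w+1)\log_2(2N)\log k$.*

Thus every HMM with $k\ge2$ states is learned in time $\exp(O(\epsilon^{-3}\log^2k\,\log^5d))$. The guarantee also transfers to the bit-level sampler.

**Corollary 2.4.** *On the success event of Theorem 2.2, run a DMPM with the scores of Section 1.5, stopped at forward time $\epsilon/\lambda$. With $\mathrm{poly}(d/\epsilon)$ steps and posterior draws, its output law is within $4\epsilon$ of $\mu^\star$ in $\overline{\mathrm W}$.*

We turn to optimality. A *statistical query (SQ) algorithm* with $q$ queries and tolerance $\tau$ adaptively submits functions $\phi:\mathsf X\to[-1,1]$ and receives $\mathbb E_{\mu^\star}\phi$ up to error $\tau$. An *SQ sampler* then outputs one string. A learner followed by one draw from its model is such a sampler. By convexity of $\overline{\mathrm W}$ and $\mathrm{TV}$, lower bounds for samplers also bound the expected error of learners.

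**Theorem 2.5.**

1. *An SQ learner attains the guarantee of Theorem 2.2 with $q/\tau^2\le\exp(CI^2H^4/\epsilon^3)$.*
2. *Let $m$ be a sufficiently large power of two with $8m^2\le d$. For every SQ sampler with $q/\tau^2\le2^{m^2/20}$, there are an HMM with $4^m$ states and memory at most $m$, and a valid oracle, on which its $\overline{\mathrm W}$-error is at least $1/200$.*

At small fixed accuracy, laws with memory at most $d^\beta$, where $\beta>0$, therefore have SQ complexity $\exp(d^{\min\{2\beta,1\}+o(1)})$. HMMs with $k$ states need $k^{\Omega(\log k)}$, so an SQ learner for them cannot be polynomial in $k$ and $d$.

Corollary 2.4 uses the score of $\rho$ rather than that of the data. The next result explains this choice and our choice of metric.

**Proposition 2.6.** *Fix $t\ge0$. Let $b$ be the smallest power of two with $b\ge2\alpha_t^{-2}\log(20d)$, and suppose $b\le d$. For every SQ sampler with $q/\tau^2\le(2^{d/b}-1)/10$, there are a four-state HMM $\mu^\star$ and a valid oracle such that the output law is at total variation distance at least $0.3$ from $\mu^\star_t$.*

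By (3) applied to $\nu=\mu_t^\star$, sufficiently accurate scores would provide such a sampler. Meeting the score assumption (2) for the data thus costs $2^{\Omega(d/\log d)}$ in the SQ model, even with early stopping at a constant time.

Finally, no method that sees only short windows or low-order moments can achieve Theorem 2.2.

**Proposition 2.7.** *Fix an integer $p\ge2$. For infinitely many $d$, there are two laws of memory at most $(\log d)^p$ whose $\overline{\mathrm W}$-distance is at least $1/4$, and whose marginals agree on every set of $d^{1-1/p-o(1)}$ coordinates.*

The last three results are proved in Appendix C.

## 3. Existing works on learning discrete sources

**Discrete diffusion.** The bounds of Pham et al. (2025) were sharpened by Dmitriev et al. (2026a). Dmitriev et al. (2026b) and Chen and Wang (2026) made the number of steps adapt to the dual total correlation. These results assume accurate scores. Guarantees from samples are known for sparse laws (Blunda et al., 2026; Yoon and Chakraborty, 2026) and for low-order Markov random fields (Kumar and Deb, 2026). In continuous space, Gatmiry et al. (2024) learn Gaussian mixtures by using each learned level to prepare the next, a pattern that we also follow.

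**Hidden Markov models.** The parity obstruction is due to Kearns et al. (1994) and Mossel and Roch (2006). Proposition 2.6 is their example combined with a repetition code. Polynomial algorithms exist under nonsingularity conditions (Mossel and Roch, 2006; Hsu et al., 2012) or with conditional queries (Liu and Moitra, 2025). Those algorithms obtain total variation guarantees, which are stronger than ours. We need neither hypothesis.

**Bounded memory.** The closest predecessor is Sharan et al. (2018). Under a bound $I$ on the information between past and future, they show that a window of length $I/\epsilon$ predicts the next symbol with average KL error $\epsilon$. Theorem 2.2 concerns generation of the whole string, for which short windows are insufficient by Proposition 2.7. Ornstein and Weiss (1990) proved $\bar d$-consistent estimation for stationary processes isomorphic to i.i.d. processes, without complexity bounds. We know of no earlier quasi-polynomial learner in this metric for general HMMs.

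**Sources of the techniques.** Lemma 1.1 follows the entropy and coupling argument of Marton (1986, 2004). Austin (2018) showed that an information bound lets one split a measure into few concentrated pieces. That idea led us to the sweep, although we do not use his theorem. Our SQ bounds use the Fourier argument of Blum et al. (1994), with a code-based constraint in the spirit of Sharan et al. Proposition 2.7 uses iterated secret sharing (Shamir, 1979); Koehler and Mossel (2022) give related examples on trees.

## 4. Conclusions

A bound on memory suffices to train a generative model from samples, and its square determines the SQ cost. The algorithm is theoretical and its constants are large. The order of the bits must be supplied, and the lower bounds concern SQ algorithms only. We leave open whether the order can be learned, and whether constant memory allows time polynomial in $d$.

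## References

- Austin, T. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Blunda, L., Farghly, T., Simsekli, U., and Durmus, A. Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020, 2026.
- Chen, S. and Wang, L. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- Dmitriev, D., Huang, Z., and Wei, Y. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008, 2026a.
- Dmitriev, D., Huang, Z., and Wei, Y. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026b.
- Gatmiry, K., Kelner, J., and Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
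- Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. On the learnability of discrete distributions. *STOC*, 1994.
- Koehler, F. and Mossel, E. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.
- Kumar, S. and Deb, N. Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128, 2026.
- Liu, A. and Moitra, A. Model stealing for any low-rank language model. *STOC*, 2025.
- Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- Marton, K. Measure concentration for Euclidean distance in the case of dependent random variables. *Ann. Probab.*, 2004.
- Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.
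- Ornstein, D. and Weiss, B. How sampling reveals a process. *Ann. Probab.*, 1990.
- Pham, L. T. N., Shariatian, D., Ocello, A., Conforti, G., and Durmus, A. Bit-level discrete diffusion with Markov probabilistic models: an improved framework with sharp convergence bounds under minimal assumptions. *ICML*, 2025.
- Shamir, A. How to share a secret. *Commun. ACM*, 1979.
- Sharan, V., Kakade, S., Liang, P., and Valiant, G. Prediction with a short memory. *STOC*, 2018.
- Yoon, D. and Chakraborty, S. Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655, 2026.

## A. Properties of a sweep

### A.1 Proof of Lemma 1.1

Let $\nu^0=\nu,\nu^1,\dots,\nu^{pr}$ be the laws after the successive updates. If update $s$ redraws sub-block $i$, then

$$
\nu^s(x)=\nu^{s-1}(x_{-i})\,\rho(x_i\mid x_{-i}).
$$

The chain rule gives

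$$
\delta_s:=\mathrm{KL}(\nu^{s-1}|\nu^s)=\mathrm{KL}(\nu^{s-1}|\rho)-\mathrm{KL}(\nu^s|\rho),
$$

so $\sum_s\delta_s\le\mathrm{KL}(\nu|\rho)$.

The laws $\nu^{s-1}$ and $\nu^s$ have the same marginal outside $B_i$. Couple them identically there, and use a conditional maximal coupling on $B_i$. By Pinsker's inequality,

$$
\mathrm W(\nu^{s-1},\nu^s)\le\frac{|B|}r\,\mathrm{TV}(\nu^{s-1},\nu^s)\le\frac{|B|}r\sqrt{\delta_s/2}.
$$

Sum over the $pr$ updates and apply Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 1.2

Since $R_D$ and $Z_D$ lie in $[\kappa,\Lambda]$, the first product in (6) is at most $\Gamma^r$.

If $|B|<r$, unrolling (5) gives $\rho_B=2^{-|B|}\prod_{D\in\mathcal D(B)}R_D/Z_D$. This proves (6), and $L_B\le(2\Gamma)^r\le\Gamma^{2r}\le M$.

If $|B|\ge r$, then $j\le H$, and unrolling $j$ levels gives

$$
\rho_B(y)=\prod_{i=1}^r\rho_{B_i}(y_i)\prod_{D\in\mathcal D(B)}\frac{R_D(y_D)}{Z_D}.
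$$

Only the $j$ factors $R_D$ with $D\supsetneq B_i$ depend on $y_i$. Hence

$$
\rho_B(y_i\mid y_{-i})=\rho_{B_i}(y_i)\,\frac{\Phi_i(y)}{\bar\Phi_i(y_{-i})},\qquad \Phi_i,\bar\Phi_i\in[\Gamma^{-j},1].\tag{8}
$$

Substituting into $K_B(x,y)=\prod_i\rho_B(y_i\mid y_{<i},x_{>i})$ proves (6). It also gives $L_B\le\Gamma^{r+jr}\le M$. ∎

## B. Convergence of the algorithm

### B.1 Estimation error

**Lemma B.1.** *With probability at least $1-2^{-d}$, we have $|\widehat G_B(y)-G_B(y)|\le\kappa$ for every non-singleton block $B$ and every $y$.*

*Proof.* Fix $B$ and condition on everything built earlier. The step at $B$ uses fresh draws. We control the empirical averages of the following $[0,1]$-valued variables:

- $\mathcal L_B(U,y)/M^2$, for each $y$;
- for each half of $B$, the variables $R_D/\Lambda$, and $\Phi_i(\cdot,x_{-i})$ for each $i$ and $x_{-i}$.

There are at most $5r2^d$ such averages. By Hoeffding's inequality, each is within $\zeta$ of its mean except with probability $2e^{-2n\zeta^2}$. A union bound over the averages and the blocks gives failure probability at most $2^{-d}$.

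Assume no failure. The means of the second kind are at least $1/M$, so their relative errors are at most $\zeta M$. At most $4r$ of them appear in $\mathcal L_B(x,y)$. Thus $\widehat{\mathcal L}_B$ equals $\mathcal L_B$ times a factor between $(1-\zeta M)^{4r}$ and $(1-\zeta M)^{-4r}$. Since $4r\zeta M\le1/2$ and $\mathcal L_B\le M^2$,

$$
|\widehat{\mathcal L}_B-\mathcal L_B|\le8r\zeta M^3.\tag{9}
$$

By (7), $|\widehat G_B-G_B|\le8r\zeta M^3+\zeta M^2\le\kappa$. ∎

From now on, fix a training outcome for which the conclusion of Lemma B.1 holds. All kernels are then fixed. Let $\theta_B=\nu_B(R_B=\Lambda)$ be the probability of a reset at $B$.

### B.2 The model dominates the processed data

The following bounds do not deteriorate with the height. This prevents errors from compounding across scales.

**Lemma B.2.** *For every block, the laws $\mu_B^\star A_B$ and $\mu^\star_BT_B$ are pointwise at most $3\rho_B$. For non-singleton blocks, they are at most $(1+2\kappa+\theta_B)\rho_B$. At each height $h\ge1$, the average of $\theta_B$ is at most $\kappa$.*

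*Proof.* For singletons, $\mu^\star_B\le2\rho_B$.

For other blocks, $R_B\le G_B+2\kappa$, so $Z_B\le1+2\kappa$. Where $R_B<\Lambda$, we have $R_B=\widehat G_B+\kappa\ge G_B$, and therefore $\nu_B\le Z_B\rho_B$. It follows that

$$
\mu_B^\star A_B=\nu_B\mathbf 1_{R_B<\Lambda}+\theta_B\rho_B\le(1+2\kappa+\theta_B)\rho_B\le3\rho_B .
$$

The kernel $K_B$ preserves $\rho_B$, so the same bounds hold for $\mu_B^\star T_B$.

Under $\nu_B$, the two halves are obtained from $X_{B'}$ and $X_{B''}$ through independent channels. Their mutual information is therefore at most $\min\{\iota(B'),\iota(B'')\}$. Each half is within $\log3$ of its model in KL, so

$$
\mathrm{KL}(\nu_B|\pi_B)\le\tfrac12\big(\iota(B')+\iota(B'')\big)+2\log3 .
$$

Since $-a\log a\le1/e$ and $2\log3+1/e<3$,

$$
\mathbb E_{\nu_B}(\log G_B)_+\le\tfrac12\big(\iota(B')+\iota(B'')\big)+3 .
$$

Where $R_B=\Lambda$, we have $G_B\ge\Lambda-2\kappa\ge e^{(I+3)/\kappa}$. Markov's inequality gives

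$$
\theta_B\le\kappa\,\frac{\frac12(\iota(B')+\iota(B''))+3}{I+3}.
$$

Average over the blocks of one height and use Assumption 2.1. ∎

### B.3 Proof of Theorem 2.2

**Accuracy.** Let $X\sim\mu^\star$ be independent of training. Define

$$
\mu^{(h)}=\mu^\star\bigotimes_{|B|=2^h}T_B,\qquad \tilde\mu^{(h)}=\mu^\star\bigotimes_{|B|=2^h}A_B ,
$$

so that $\mu^{(0)}=\mu^\star$. One passes from $\mu^{(h-1)}$ to $\tilde\mu^{(h)}$ by the resets at height $h$. By Lemma B.2,

$$
\mathrm W(\mu^{(h-1)},\tilde\mu^{(h)})\le\sum_{|B|=2^h}|B|\,\theta_B\le\kappa d .
$$

One passes from $\tilde\mu^{(h)}$ to $\mu^{(h)}$ by the sweeps at height $h$. They are trivial if $2^h<r$. Otherwise, apply them one block at a time.

Just before $B$ is swept, write the current string as $(V,O)$, with $V$ inside $B$ and $O$ outside. Then $V$ is obtained from $X_B$, and $O$ from $X_{B^c}$, using independent randomness. Data processing and Lemma B.2 give

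$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V\mid O)\,\big|\,\rho_B\big)=\mathrm I(V;O)+\mathrm{KL}(\mu_B^\star A_B|\rho_B)\le\iota(B)+2 .
$$

Keep $O$ fixed in the coupling and apply Lemma 1.1 conditionally on $O$. By Jensen's inequality, sweeping $B$ once or twice moves the law of the whole string by at most $|B|\sqrt{(\iota(B)+2)/r}$. Summing over blocks and using Jensen's inequality again,

$$
\mathrm W(\tilde\mu^{(h)},\mu^{(h)})\le d\sqrt{(I+2)/r}\le\kappa d .
$$

There is only one block of height $H$. Lemma B.2 therefore gives $\mu^{(H)}\le(1+3\kappa)\rho$, and hence $\mathrm{TV}(\mu^{(H)},\rho)\le3\kappa$. Altogether,

$$
\overline{\mathrm W}(\mu^\star,\rho)\le(2H+3)\kappa\le\epsilon .
$$

**Cost.** Each of $r$, $d$ and $1/\kappa$ is at most $M$. So the number of examples is at most $dn=M^{O(1)}$.

Let $c_h\ge1$ bound the expected time, on any input and any block of height at most $h$, of the following four operations.

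1. *Evaluating $R_B$.* By (6), this takes $O(n^2rH)$ evaluations of functions $R_D$ of lower height.
2. *Drawing from $\rho_B$ or from its posterior version.* This takes at most $\Gamma$ proposals in expectation. Each uses two draws of lower height and operation 1.
3. *Applying $K_B$.* By (8), update $i$ is exact if we propose from $\rho_{B_i}$ and accept with probability $\Phi_i$. This takes at most $M$ proposals in expectation. Each uses one draw of lower height and at most $H$ evaluations.
4. *Applying $A_B$.* This uses $A$ and $K$ on both halves, operation 1, and possibly operation 2.

Each operation calls only operations of lower height or earlier items of the list. Thus $c_h\le M^{O(1)}c_{h-1}$, and $c_H\le M^{O(H)}$. Training consists of $M^{O(1)}$ such operations. The stated bounds follow from (4). ∎

### B.4 Proof of Proposition 2.3

(1) Let $P$ and $F$ be the coordinates before and after $B$. Then

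$$
\iota(B)=\mathrm I(X_B;X_P)+\mathrm I(X_B;X_F\mid X_P)\le\mathrm I(X_{B\cup F};X_P)+\mathrm I(X_{P\cup B};X_F)\le2I_0 .
$$

(2) Fix a cut. The conditional laws $p_x$ of the future given the past $x$ span a space of dimension $k'\le k$. Among them, choose a basis of maximal volume. By Cramer's rule, every $p_x$ has coefficients in $[-1,1]$ in this basis. Hence $p_x\le k'\bar p$, where $\bar p$ is the average of the basis. The mutual information across the cut is at most $\max_x\mathrm{KL}(p_x|\bar p)\le\log k$, and (1) applies. For an HMM, conditioning on the state at the cut shows that the rank is at most $k$.

(3) Every induced subgraph has a set of at most $w+1$ vertices, contained in a bag, whose removal leaves components of at most half its size. List this separator first. Then list the components one after another, recursively. Any prefix of this order is separated from its complement by the separators along one branch of the recursion. These contain at most $(w+1)\log_2(2N)$ vertices. Their entropy bounds the information across the cut. Restrict the order to the observed vertices and apply (1). ∎

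### B.5 Proof of Corollary 2.4

Let $\nu=\rho_{\epsilon/\lambda}$ and $c=\coth\epsilon\le2/\epsilon$. Then $\overline{\mathrm W}(\rho,\nu)\le\epsilon$. By (1), the ratios $u$ of $\nu$ and their estimates lie in $[1/c,c]$.

Use $N$ posterior draws for each grid time and state. We regard these as a table drawn in advance and revealed on demand. Since $\psi(a)\le(a-1)^2$, the left side of (2) has mean at most $dc^3/N$, and $\sum_\ell\psi(u_0^\ell)\le dc^2$.

Take $\lambda T_f=\log(d/\epsilon^2)$ and $\lambda\bar\tau\le\epsilon^2/(dc^2)$. By Markov's inequality and a union bound over the grid, some $N=\mathrm{poly}(d/\epsilon)$ ensures (2) with $\epsilon_{\rm sc}=\epsilon^2/(1+\lambda T_f)$, except with probability $\epsilon/2$. Each term of (3) is then at most $\epsilon^2$.

By Pinsker's inequality, the output is within $\sqrt{3/2}\,\epsilon+\epsilon/2\le2\epsilon$ of $\nu$ in total variation. The triangle inequality gives the claim. ∎

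## C. Optimality and lower bounds

### C.1 Proof of Theorem 2.5, part 1

Sweep twice, so that $T_B=A_BK_B^2$. Let $g(x)=\mathbb E\,\mathcal L_B(U,x)$, with $U$ as in (7). For fixed $x$, the number $g(x)/M^2$ is the $\mu^\star$-mean of a known $[0,1]$-valued function, so it is a statistical query. The target becomes

$$
G_B(y)=\mathbb E_{x\sim\pi_B}\big[g(x)\,\mathcal L_B(x,y)\big].
$$

Draw $x^1,\dots,x^n$ from $\pi_B$. Query each $g(x^m)/M^2$ with tolerance $\zeta$, clip the answer to $[0,1]$, and rescale it to obtain $\hat g(x^m)$. Set

$$
\widehat G_B(y)=\frac1n\sum_m\hat g(x^m)\,\widehat{\mathcal L}_B(x^m,y).
$$

The union bound of Lemma B.1 controls the sampling error by $\zeta M^4$. The query errors add at most $\zeta M^4$, and (9) adds at most $8r\zeta M^5$. The total is at most $\kappa$, so the conclusion of Lemma B.1 holds.

Lemma B.2 is unchanged, and Section B.3 already allows two sweeps. There are at most $dn$ queries, so $q/\tau^2=M^{O(1)}$. ∎

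### C.2 A standard SQ lemma

**Lemma C.1.** *Let $\vartheta$ be a random index and $\mu^0$ a fixed law. Suppose that $\mathbb E_\vartheta(\mathbb E_{\mu^\vartheta}\phi-\mathbb E_{\mu^0}\phi)^2\le\sigma$ whenever $|\phi|\le1$. Then there are valid oracles under which the output of an SQ sampler equals a string independent of $\vartheta$, except with probability $q\sigma/\tau^2$.*

*Proof.* Answer $\mathbb E_{\mu^0}\phi$ whenever this is valid, and give the exact value otherwise. Consider the run that always receives $\mathbb E_{\mu^0}\phi$. Its queries and its output are independent of $\vartheta$. By Markov's inequality, each of its answers is invalid with probability at most $\sigma/\tau^2$. If none is invalid, the two runs coincide. ∎

### C.3 Proof of Theorem 2.5, part 2

**Construction.** Let $b=d/m\ge8m$. The binary entropy satisfies $\mathrm h_2(1/10)<1/2$ and $1-\mathrm h_2(1/4)>1/8$. The Gilbert–Varshamov bound therefore provides:

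- a linear code $\mathcal C\subset\mathbb F_2^m$ of dimension $m/2$ whose dual has distance at least $m/10$;
- a map $E:\mathbb F_2^m\to\{0,1\}^b$ whose values are pairwise at distance at least $b/4$.

The index is $\vartheta=(a_1,\dots,a_m,z)$. The $a_i$ are uniform on $\mathbb F_2^m\setminus\{0\}$, the shift $z$ is uniform on $\mathbb F_2^m$, and all are independent.

To sample $\mu^\vartheta$, draw $v=w+z+e$, where $w$ is uniform on $\mathcal C$ and $e$ has independent Bernoulli$(1/400)$ entries. Given $v$, draw each symbol $s_i\in\mathbb F_2^m$ independently and uniformly subject to $\langle a_i,s_i\rangle=v_i$. Output $(E(s_1),\dots,E(s_m))$. Let $\mu^0$ be the law obtained from independent uniform symbols.

The law $\mu^\vartheta$ is an HMM with state $(v,s_i)$. A block inside one codeword has entropy at most $m\log2$. Every other block is a union of codewords, and is independent of its complement given $v$. So the memory is at most $m\log2$.

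**Queries are uninformative.** For $u\in\mathbb F_2^m$, write $u*a=(u_1a_1,\dots,u_ma_m)$. The density of $s$ with respect to the uniform law is

$$
\sum_{u\in\mathcal C^\perp}(0.995)^{|u|}\,(-1)^{\langle u,z\rangle+\langle u*a,\,s\rangle}.
$$

View a query as a function of $s$, with Fourier coefficients $\hat\phi$. Averaging over $z$ removes the cross terms, so

$$
\mathbb E_z\big(\mathbb E_{\mu^\vartheta}\phi-\mathbb E_{\mu^0}\phi\big)^2\le\sum_{u\in\mathcal C^\perp\setminus\{0\}}\hat\phi(u*a)^2 .
$$

The frequency $u*a$ is uniform on a set of size $(2^m-1)^{|u|}$, and these sets are disjoint for distinct $u$. By Parseval's identity, Lemma C.1 applies with $\sigma=(2^m-1)^{-m/10}$. Hence $q\sigma/\tau^2=o(1)$ as $m\to\infty$.

**An uninformed output is far from the data.** Let $f_\vartheta(x)$ be $1/d$ times the Hamming distance from $x$ to the set of encoded strings with $(\langle a_i,s_i\rangle)_i\in\mathcal C+z$. This function is $1/d$-Lipschitz. A data string enters the set once its symbols with $e_i=1$ are changed, so $\mathbb E_{\mu^\vartheta}f_\vartheta\le1/400$.

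Now fix any $x$, and decode each of its $m$ pieces to a nearest symbol $\hat s_i$. Reaching any other symbol in a piece costs at least $b/8$ bits. The vector $(\langle a_i,\hat s_i\rangle)_i+z$ is uniform. It lies within distance $m/10$ of $\mathcal C$ with probability at most $2^{m(\mathrm h_2(1/10)-1/2)}=o(1)$. Outside that event, $f_\vartheta(x)\ge1/80$.

By Lemma C.1, the sampler's $\overline{\mathrm W}$-error, averaged over $\vartheta$, is at least $1/80-1/400-o(1)$. This exceeds $1/200$ for large $m$. ∎

### C.4 Proof of Proposition 2.6

Let $m=d/b$. Take $\vartheta=(a,z)$, with $a$ uniform on $\mathbb F_2^m\setminus\{0\}$ and $z$ an independent uniform bit. Draw $s\in\mathbb F_2^m$ uniformly subject to $\langle a,s\rangle=z+e$, where $e$ is Bernoulli$(1/20)$. Repeat each bit of $s$ exactly $b$ times. This is a four-state HMM, whose state in piece $i$ is $(s_i,\sum_{i'>i}a_{i'}s_{i'})$.

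The density of $s$ is $1+0.9\,(-1)^{z+\langle a,s\rangle}$. Lemma C.1 thus applies with $\sigma=1/(2^m-1)$, taking $s$ uniform under $\mu^0$.

Let $\hat s$ be the majority decoding of a string, and consider the event $\langle a,\hat s\rangle=z$. Under $\mu_t^\vartheta$, each piece is decoded wrongly with probability at most $e^{-\alpha_t^2b/2}\le1/(20d)$. So the event has probability at least $0.9$. For the sampler's output, its probability averaged over $\vartheta$ is at most $1/2+1/10$. Some $\vartheta$ therefore gives a gap of at least $0.3$. ∎

### C.5 Proof of Proposition 2.7

Let $\Delta$ be a large power of two, and set $b=(2\Delta)^p$ and $g=b/(2\Delta)$. Work over the field with $2b$ elements, on a $b$-ary tree of depth $\Delta$.

Each internal node draws a uniform polynomial of degree at most $g$ whose constant term is the node's value. Its children receive the evaluations at $b$ fixed nonzero points. Each leaf outputs its value in the Hadamard code of length $2b$. Thus $d=2b^{\Delta+1}$. The two laws correspond to root values $0$ and $1$.

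**Memory.** A proper block either lies inside one leaf or is a union of sibling subtrees. In the second case, the parent's polynomial separates it from the rest of the string. Hence the memory is at most $(g+1)\log(2b)\le(\log d)^p$.

**Distance.** Polynomials with different constant terms agree at no more than $g$ points. Any two strings from the two laws therefore differ on a fraction at least $(1-g/b)^\Delta\ge1/2$ of the leaves. So they differ in at least $d/4$ bits.

**Marginals.** We claim that fewer than $(g+1)^h$ bits below a node of height $h$ have a joint law that does not depend on that node's value. This is trivial for $h=0$. For $h\ge1$, at most $g$ children contain $(g+1)^{h-1}$ or more of the bits. The values of those children are independent and uniform, whatever the constant term. By induction, the bits below each remaining child have a law that does not depend on that child's value. The subtrees are independent given the children's values, and the claim follows.

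Finally, $(g+1)^\Delta>b^{\Delta(1-1/p)}=d^{1-1/p-o(1)}$. ∎
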